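\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\J}{\mathbf J}
\newcommand{\cK}{\mathcal K}
\newcommand{\HS}{\mathrm{HS}}

\title{Sharp Limits on the Value of Labels\\ in Data Selection for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selector picks $n$ rows of a dataset with $d$ features, $m$ labels per row and bounded leverage, and unweighted least squares is fitted to them. The value of labels is the factor by which access to the labels lowers the worst-case excess loss for large $n$. For all $d\ge1$ and $m\ge2$ we show that it is
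\[
1+\Theta\big(\min\{d^{-1/3},\,m^{-1/3},\,(dm)^{-1/4}\}\big).
\]
For $m=d$ the gain is thus of order $d^{-1/2}$, where earlier bounds allowed anything between $d^{-2/3}$ and $d^{-1/3}$. We also find the sharp constant in three regimes. The worst datasets come from a simplex in the first, from a product of two simplices in the second, and from mutually unbiased bases in the third. A sequential rounding procedure shows that none of them can be improved asymptotically. For one label, Borodow proved that the value stays bounded away from one in all dimensions when rows may be repeated. We show that this fails for subsets: without repetition the value is $1+O(d^{-1/5})$. No fixed limit on repetitions lets the leading constant stay below $6/\pi^2$ in high dimension.
\end{abstract}

\section{Introduction}

Data selection asks how well a fixed learning rule can do on a whole dataset when it is trained on $n$ well-chosen examples \citep{hanneke}. For unweighted least squares under a leverage bound, \citet{borodow} compared selectors that see the labels with selectors that see only the features. Both have a worst-case excess loss of order $1/n$, so the comparison is one of leading constants.

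Borodow found a dichotomy. With one label per row, seeing the labels gains a factor that is bounded away from one in all dimensions. With several labels the gain disappears as the dimension grows, and it is governed by a rounding constant for matrices of rank one. In high dimension that constant was bounded only by ignoring either the rank constraint or one of the two sides of the matrices, which leaves a polynomial gap. This paper closes the gap. It also shows that the first half of the dichotomy depends on the permission to repeat rows.

\paragraph{Setting.} Datasets have $d$ features, $m$ labels and normalized leverage at most $\kappa$. The excess loss of a fit is divided by the optimal loss. Without the labels, the minimax value of this ratio is $(1+o(1))\,d\kappa/n$. With the labels, $\underline\alpha^{(m)}_{d,\kappa}$ and $\overline\alpha^{(m)}_{d,\kappa}$ denote the lower and upper limits of the minimax value in units of $d\kappa/n$. Their reciprocals measure the value of labels. The limit $n\to\infty$ is always taken first. Section~\ref{sec:setting} has the definitions.

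\paragraph{Results.}
\begin{itemize}
\item \emph{Several labels} (Theorem~\ref{thm:main}, Corollary~\ref{cor:value}). For all $d\ge1$, $m\ge2$ and $\kappa\ge1$, both leading constants are $1-\Theta(\min\{d^{-1/3},m^{-1/3},(dm)^{-1/4}\})$, with absolute implied constants.
\item \emph{Sharp constants} (Table~\ref{tab}). In three regimes the distance from one is determined up to a factor $1+o(1)$. In particular it is asymptotically the same for two labels as for any number $m=o(d^{1/3})$ of them.
\item \emph{One label with limited repetition} (Theorem~\ref{thm:rep}). If each row may be used at most $R$ times, the leading constant is at least $1/\sum_{j\le R}j^{-2}-o(1)$ as $d\to\infty$. For subsets it tends to one, so labels become worthless in the worst case.
\item \emph{Two further barriers for one label} (Proposition~\ref{prop:further}). The constant $1-10^{-2364}$ in Borodow's theorem on bounded reshaping cannot be replaced by anything below $5/6$. Borodow's lower bound $e^{-1/2}$ holds for $\kappa=1$ as well, where no bound above $1/2$ was known.
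\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Regime & $1-\underline\alpha^{(m)}_{d,\kappa}$ and $1-\overline\alpha^{(m)}_{d,\kappa}$ & Worst case\\
\midrule
$2\le m\ll d^{1/3}$ & $\sim(27/(4d))^{1/3}$ & simplex\\
$d^{1/3}\ll m\ll d$ & $\sim(64/(dm))^{1/4}$ & product of simplices\\
$m=4^j+2$, \ $\frac32m\le d\le11m$ & $\sim(2/m)^{1/2}$ & mutually unbiased bases\\
\bottomrule
\end{tabular}
\caption{The gain from labels as $d\to\infty$, uniformly in $\kappa$. The roles of $d$ and $m$ may be exchanged.}\label{tab}
\end{table}

\paragraph{Why the rank matters.} A hard dataset has many rare rows with nearly orthogonal gradients. The gradients must also share a small common component, since otherwise the selector would leave all these rows out. A gradient is a feature vector times a residual vector, so a common component cannot simply be added to it. It can be added to one factor, which is the known construction, or to both, which is better once $m$ exceeds $d^{1/3}$. When $m$ is comparable with $d$ there is a third possibility. If the two factors are nearly equal, all gradients share a component along the identity matrix.

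\paragraph{Why repetition matters.} With one label the selector can use fewer rare rows than their share, scale down most other rows to match, and spend the remaining budget on copies of a row that the fit already interpolates. If repetition is limited, the adversary can make such rows too scarce to absorb the budget. The selector must then take the full share of rare rows and pay for each of them.

\paragraph{Related work.} The closest work is \citet{borodow}. We use its label-blind theorem and its reduction of several labels to rounding, both stated in Section~\ref{sec:setting}. The heavy, poison and cover coordinates of our one-label examples are also taken from it. The new elements there are the lower bound on the number of selected rare rows and the use of one poison for each multiplicity. For vectors, that is for selection for the mean, the rounding constant was studied by \citet{mishra} and \citet{qin}. The case $p=1$ of Theorem~\ref{thm:main} is the asymptotic formula of \citet[Theorem~2.3]{qin}, which our proof does not use.

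Our third construction uses the real mutually unbiased bases obtained from Kerdock codes \citep{ccks}. It is an asymmetric version of the equiangular lines of \citet{decaen}. Updating inclusion probabilities as a martingale is a standard device in survey sampling \citep{deville,bondesson}, and related feedback rules appear in discrepancy theory and experimental design \citep{als,harshaw}. Here we need the small gain over Poisson sampling with its exact constant.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:several} treats several labels and contains the three constructions, Section~\ref{sec:one} treats one label, and Section~\ref{sec:disc} lists what remains open. The other proofs are in the appendices.

\section{Setting and rounding constants}\label{sec:setting}

\paragraph{Datasets and selections.} A dataset consists of indexed rows $(x_i,y_i)\in\R^d\times\R^m$, $i\le N$, with $\Sigma=N^{-1}\sum_ix_ix_i^\top$ invertible. Its normalized leverage is $\max_ix_i^\top\Sigma^{-1}x_i/d$. The loss is $L(W)=N^{-1}\sum_i\|y_i-Wx_i\|^2$, and we require its minimum $L^*$ to be positive. A selection is a vector $k\in\Z_{\ge0}^N$ with sum $n$. Its fit $\hat W_k$ is the minimum-norm minimizer of $\sum_ik_i\|y_i-Wx_i\|^2$, and its excess ratio is $\rho(k)=L(\hat W_k)/L^*-1$.

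Let $A^{(m)}_{d,\kappa}(n)$ be the supremum of $\min_k\rho(k)$ over datasets of normalized leverage at most $\kappa$. Let $\underline\alpha^{(m)}_{d,\kappa}$ and $\overline\alpha^{(m)}_{d,\kappa}$ be the lower and upper limits of $nA^{(m)}_{d,\kappa}(n)/(d\kappa)$. The label-blind value is $B^{(m)}_{d,\kappa}(n)=\sup_X\inf_Q\sup_Y\E_{k\sim Q}\,\rho(k)$, where the features $X$ are chosen first, then a law $Q$ on selections, and then the labels $Y$. The value of labels is $V^{(m)}_{d,\kappa}(n)=B^{(m)}_{d,\kappa}(n)/A^{(m)}_{d,\kappa}(n)$.

\paragraph{Rounding constants.} A \emph{configuration} consists of nonzero vectors $g_1,\dots,g_M$ in a Euclidean space and rates $a_i>0$. Its energy is $C=\sum_ia_i\|g_i\|^2$, and
\[
\Lambda(g,a)=\frac1C\,\inf_{k\in\Z_{\ge0}^M}\Big\|\sum_i(k_i-a_i)g_i\Big\|^2 .
\]
We call $1-\Lambda(g,a)$ its \emph{deficit}. Let $\Gamma_{d,p}$ be the supremum of $\Lambda(g,a)$ over configurations of rank-one matrices in $\R^{d\times p}$. Matrices carry the Frobenius norm, and $\J$ is the matrix of ones.

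We use three results of \citet[Proposition~2, Theorems~3 and~8]{borodow}. First, $\Gamma_{d,p}$ lies in $[\frac12,1]$ and is symmetric and nondecreasing in its indices. Second and third, for all $d\ge1$ and $\kappa\ge1$,
\begin{equation}\label{eq:known}
\lim_nnB^{(m)}_{d,\kappa}(n)=d\kappa\quad(m\ge1),\qquad
\Gamma_{d,m-1}\le\underline\alpha^{(m)}_{d,\kappa}\le\overline\alpha^{(m)}_{d,\kappa}\le\Gamma_{d,m}\quad(m\ge2).
\end{equation}
For $d\ge p$, the bounds given there place $1-\Gamma_{d,p}$ between the orders $(dp)^{-1/3}$ and $d^{-1/3}$.

\section{Several labels}\label{sec:several}

\begin{theorem}[Rank-one rounding]\label{thm:main}
Let $d\ge p\ge1$. In parts (ii) to (iv), $d\to\infty$.
\begin{enumerate}
\item[(i)] With an absolute constant $c>0$,
\[
c\,\min\{d^{-1/3},(dp)^{-1/4}\}\ \le\ 1-\Gamma_{d,p}\ \le\ \min\Big\{\Big(\frac{27}{4d}\Big)^{1/3},\Big(\frac{64}{dp}\Big)^{1/4}\Big\}.
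\]
\item[(ii)] If $p=o(d^{1/3})$, then $1-\Gamma_{d,p}\sim(27/(4d))^{1/3}$.
\item[(iii)] If $p/d^{1/3}\to\infty$ and $p=o(d)$, then $1-\Gamma_{d,p}\sim(64/(dp))^{1/4}$.
\item[(iv)] If $d\le11p$, then $1-\Gamma_{d,p}\ge(1-o(1))\sqrt{2/p}$. If moreover $d\ge\frac32p$ and $q<p\le(1+o(1))q$ for a power of four $q$, then $1-\Gamma_{d,p}\sim\sqrt{2/p}$.
\end{enumerate}
\end{theorem}

All three constructions are checked by one criterion. It extends the computation with five vectors in \citet[Proposition~2(iv)]{borodow}.

\begin{lemma}\label{lem:gram}
Let the Gram matrix of $g_1,\dots,g_M$ satisfy $G\succeq I+c\J$ and $G_{ii}\le b$, where $c>0$. With the common rate $a=1/(2\sqrt{cM})$, the deficit is at most $(cM)^{-1/2}+1-1/b$.
\end{lemma}

\begin{proof}
We may assume $cM>1$, so that $a<\frac12$. Let $A=aM$ and $y=\sum_ik_i-A$. Since $k_i^2\ge k_i$, the squared error of $k$ is at least
\[
\sum_i(k_i-a)^2+cy^2\ \ge\ A(1-a)+(1-2a)y+cy^2\ \ge\ A(1-a)-\frac1{4c}=A(1-2a).
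\]
The energy is at most $bA$, and $(1-2a)/b\ge1/b-2a$.
\end{proof}

\begin{proof}[Proof of the upper bounds on $1-\Gamma_{d,p}$]
\emph{A simplex.} Take $x_1,\dots,x_d\in\R^d$ with Gram matrix $I+c\J$ and a unit vector $y\in\R^p$, and let $g_i=x_iy^\top$. The deficit is at most $(cd)^{-1/2}+c$. This equals $(27/(4d))^{1/3}$ for $c=(4d)^{-1/3}$.

\emph{A product of simplices.} Take $x_1,\dots,x_d\in\R^d$ and $y_1,\dots,y_p\in\R^p$, both with Gram matrices of the form $I+t\J$. The $dp$ matrices $x_iy_j^\top$ have the Gram matrix $(I+t\J)\otimes(I+t\J)\succeq I+t^2\J$, with diagonal $(1+t)^2$. The deficit is at most $1/(t\sqrt{dp})+2t$. This equals $(64/(dp))^{1/4}$ for $t=(4dp)^{-1/4}$.

\emph{Mutually unbiased bases.} Let $q\ge4$ be a power of four. There are $q/2+1$ orthonormal bases of $\R^q$ such that vectors from different bases have inner product $\pm q^{-1/2}$ \citep{ccks}. Let $v_1,\dots,v_M$, with $M=q^2/2$, be the vectors of $q/2$ of these bases, and let $B(i)$ be the basis of $v_i$. Put
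\[
x_i=(v_i,\ q^{-1/8}\be_{B(i)})\in\R^{3q/2},\qquad y_i=(v_i,\ q^{-3/8})\in\R^{q+1},\qquad g_i=x_iy_i^\top .
\]
With $\chi_{ij}=\one_{B(i)=B(j)}$ we have $\chi_{ij}\langle v_i,v_j\rangle=\delta_{ij}$ and $\langle v_i,v_j\rangle^2+\chi_{ij}/q=\delta_{ij}+1/q$. Hence
\begin{align*}
\langle g_i,g_j\rangle&=\big(\langle v_i,v_j\rangle+q^{-1/4}\chi_{ij}\big)\big(\langle v_i,v_j\rangle+q^{-3/4}\big)\\
&=(1+q^{-1/4})\delta_{ij}+q^{-1}+q^{-3/4}\langle v_i,v_j\rangle .
\end{align*}
The last term is positive semidefinite. After the Gram matrix is divided by $1+q^{-1/4}$, Lemma~\ref{lem:gram} applies with $c=1/(q+q^{3/4})$ and $b=1+q^{-3/4}$. Thus $1-\Gamma_{d,p}\le\sqrt{2/q}+O(q^{-3/4})$ whenever $d\ge3q/2$ and $p\ge q+1$.
\end{proof}

\paragraph{Outline of the converse.} Independent Poisson counts have mean squared error $C$. Three changes improve on them: a small shift of the rates, repulsion between similar vectors, and feedback that removes the error in a subspace of low dimension. One sequential procedure makes all three changes, and their gains add up (Lemma~\ref{lem:seq}). By duality, a configuration of small deficit has a short matrix $U$ with $\|g_i\|^2\approx2\langle g_i,U\rangle$, and up to a small remainder its vectors are spread over all directions (Proposition~\ref{prop:structure}).

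The rank enters through the identity $\langle g,U\rangle g=gU^\top g$. Splitting each factor $g$ into its spread part and its remainder gives three kinds of terms, one for each construction. Appendices~\ref{app:seq} and~\ref{app:converse} contain the proof.

\paragraph{The value of labels.} The theorem transfers to datasets through \eqref{eq:known}.

\begin{corollary}[Value of labels]\label{cor:value}
Let $d\ge1$, $m\ge2$ and $\kappa\ge1$. Each of the four numbers
\[
1-\underline\alpha^{(m)}_{d,\kappa},\qquad1-\overline\alpha^{(m)}_{d,\kappa},\qquad\liminf_nV^{(m)}_{d,\kappa}(n)-1,\qquad\limsup_nV^{(m)}_{d,\kappa}(n)-1
\]
is within absolute constant factors of $\min\{d^{-1/3},m^{-1/3},(dm)^{-1/4}\}$. Each also satisfies parts (ii) to (iv) of Theorem~\ref{thm:main}, uniformly in $\kappa$, with $\max\{d,m\}$ and $\min\{d,m\}$ in place of $d$ and $p$, and with $q+1<p$ in place of $q<p$.
\end{corollary}

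\begin{proof}
By \eqref{eq:known} the first two numbers lie between $1-\Gamma_{d,m}$ and $1-\Gamma_{d,m-1}$. Apply the theorem to the former and the constructions to the latter. The last two numbers are $(1-\alpha)/\alpha$ for the two leading constants $\alpha\ge\frac12$.
\end{proof}

\section{Barriers for one label}\label{sec:one}

Now let $m=1$. For an integer $R\ge1$ define $\underline\alpha^{[R]}_{d,\kappa}$ and $\overline\alpha^{[R]}_{d,\kappa}$ like the leading constants above, but over datasets with $N\ge n$ and selections with all $k_i\le R$. For $R=1$ the selections are the subsets of size $n$.

\begin{theorem}[Limited repetition]\label{thm:rep}
For all $R\ge1$, $\kappa\ge1$ and $d\ge(100R)^5$,
\[
\frac{1-24R\,d^{-1/5}}{\sum_{j=1}^Rj^{-2}}\ \le\ \underline\alpha^{[R]}_{d,\kappa}\ \le\ \overline\alpha^{[R]}_{d,\kappa}\ \le\ 1 .
\]
The upper bound is achieved in expectation by a random subset that does not depend on the labels. Hence, for subsets, labels are worth a factor $1+O(d^{-1/5})$.
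\end{theorem}

With unlimited repetition the constant is at most $1-10^{-2364}$ in every dimension \citep[Theorem~5]{borodow}. Theorem~\ref{thm:rep} shows that no such bound holds for subsets. Borodow asks whether the supremum of the constants with unlimited repetition is $e^{-1/2}\approx0.6065$. As $d\to\infty$ our bound tends to $4/5$ for $R=2$, and to more than $6/\pi^2\approx0.6079$ for every $R$. A positive answer would therefore require unboundedly many repetitions.

The examples are described in a limiting game. Let $g_1,\dots,g_M\in\R^d$ be a configuration with a common rate $a$, energy $C$ and \emph{target} $r=a\sum_ig_i$. A \emph{play} consists of counts $k\in\Z_{\ge0}^M$, densities $f\in[0,\infty)^d$ with average one, and a fit $w\in\R^d$ such that
\begin{equation}\label{eq:play}
\diag(f)\,w=\sum_ik_ig_i .
\end{equation}
Its \emph{cost} is $\|w-r\|^2$. For positive $f$ this is the reshaping game of \citet[Section~4]{borodow}, with frequent rows $\sqrt d\,\be_j$ of equal mass and zero residual. Theorem~4 of that paper provides, in particular, a play with $\frac12\le f_j\le5$ and cost at most $(1-10^{-2364})C$.

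\begin{proposition}\label{prop:further}
(i) For every $c<5/6$ there is a configuration on which every play with $\frac12\le f_j\le5$ costs at least $cC$, with no restriction on the counts. (ii) With unlimited repetition, $\liminf_{d\to\infty}\underline\alpha^{(1)}_{d,1}\ge e^{-1/2}$.
\end{proposition}

Part (ii) answers the question in Section~9 of that paper whether $\underline\alpha^{(1)}_{d,1}$ ever exceeds $\frac12$.

\paragraph{Outline of the proofs.} Almost all coordinates are \emph{heavy}: their targets are so large that their densities must be close to the fraction of the rare share that is selected. Limited repetition bounds every density, so the few other coordinates cannot absorb the budget, and this fraction is close to one. Each rare row has $R$ \emph{poison} coordinates. The $j$th has target about one and uses energy about $a/j^2$, and its fit has the wrong sign once the row is selected $j$ times. Every selected copy then costs about one. The proposition follows by changing the weights of the poisons, or by adding covers and equalizing the leverage. Appendix~\ref{app:one} has the details.

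\section{Discussion}\label{sec:disc}

With several labels the gain from the labels is now known up to an absolute factor for all $d$, $m$ and $\kappa$. With one label, a gain that is uniform in the dimension requires repetition. We leave the following questions open.

\emph{Several labels.} We do not determine the sharp constant for $p$ of order $d^{1/3}$, or for $p$ of order $d$ outside Theorem~\ref{thm:main}(iv). For square matrices, $\sqrt d\,(1-\Gamma_{d,d})$ lies between $\sqrt2-o(1)$ and $\sqrt8$. By Lemma~\ref{lem:gram}, applied to multiples of $x_ix_i^\top$, the value $\sqrt2$ would be attained by $(\frac12-o(1))d^2$ equiangular lines with squared cosine $(1+o(1))/d$. Can it be attained without such lines?

\emph{One label.} The supremum of the constants with unlimited repetition is not determined here. Is $4/5$ the limiting constant for $R=2$, and is the rate $d^{-1/5}$ optimal for subsets?

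\appendix

\section{Sequential rounding}\label{app:seq}

In this appendix $(g,a)$ is any configuration with energy one, and $\varepsilon$ is its deficit.

\subsection{Three gains that add up}

Let $\cK(s,t)$ be the set of positive semidefinite $M\times M$ matrices $K$ with $K_{ii}\le s$ and $(\sqrt{a_ia_j}K_{ij})\preceq tI$. Put
\begin{gather*}
\Phi(K)=\sum_{i,j}a_ia_jK_{ij}\langle g_i,g_j\rangle,\qquad\Theta(s,t)=\max_{K\in\cK(s,t)}\Phi(K),\\
\Delta(\eta)=\max_{\|h\|_\infty\le\eta}\Big\{\sum_ia_ih_i\|g_i\|^2-\Big\|\sum_ia_ih_ig_i\Big\|^2\Big\}.
\end{gather*}
These quantities are nonnegative.

\begin{lemma}\label{lem:seq}
If $0<\tau\le\frac1{100}$ and $\eta=\tau^4$, then $\varepsilon\ge\Delta(\eta)+(1-26\tau)\big(\Theta(1,\eta)+\Theta(\eta,1)\big)$.
\end{lemma}

\begin{proof}
Let $K_1$ and $K_2$ attain $\Theta_1=\Theta(1,\eta)$ and $\Theta_2=\Theta(\eta,1)$, let $\Theta=\Theta_1+\Theta_2$, and let $-h^0$ attain $\Delta(\eta)$.

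\emph{Two matrix facts.} If $K\in\cK(s,t)$, then $K\diag(a)K\preceq tK$. Hence, for all vectors $z_i$,
\begin{equation}\label{eq:square}
\sum_ja_jK_{ij}^2\le st,\qquad\sum_ja_j\Big\|\sum_ia_iK_{ij}z_i\Big\|^2\le t\sum_{i,j}a_ia_jK_{ij}\langle z_i,z_j\rangle .
\end{equation}
Next let $K\in\cK(1,\eta)+\cK(\eta,1)$. For random $u,v\in\R^M$ put
\[
[u,v]_K=\sum_{i,j}a_ia_jK_{ij}\langle g_i,g_j\rangle\,\E u_iv_j .
\]
By the Schur product theorem this form is positive semidefinite. The same theorem, applied to $K$ and to $tI-(\sqrt{a_ia_j}K_{ij})$, shows that each $\cK(s,t)$ is closed under entrywise multiplication by positive semidefinite matrices with diagonal at most one. Therefore
\begin{equation}\label{eq:schur}
[u,u]_K\le\Theta\,\max_i\E u_i^2 .
\end{equation}

\emph{The procedure.} Let $T$ be large and $t_l=1-l/T$. In step $l=1,\dots,T$ write $h=h^{l-1}\in[-1,1]^M$ and $p_j=a_j(1+h_j)/T$. Draw $\xi^l=\be_j$ with probability $p_j$ for each $j$, and $\xi^l=0$ with the remaining probability. If $t_l\ge\tau$, put
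\[
K=(1-\tau)(t_lK_1+K_2),\qquad h_i^l=h_i-\frac{1-|h_i|}{t_l}\sum_jK_{ij}(\xi_j^l-p_j).
\]
Otherwise put $K=0$ and $h^l=h$. The counts are $k=\sum_l\xi^l$.

The matrix $K$ belongs to $\cK(1,\eta)+\cK(\eta,1)$ and to $\cK(1,1)$. For $t_l\ge\tau$ the entries of $K/t_l$ have absolute value at most $(1-\tau)(1+\tau^3)<1$, and $\sum_jp_j=O(1/T)$. So for large $T$ the martingale $h^l$ stays in $[-1,1]^M$. Given the past, $\sum_j(\xi_j^l-p_j)z_j$ has second moment at most $\sum_jp_j\|z_j\|^2$. With \eqref{eq:square} this gives
\begin{equation}\label{eq:hsmall}
\E(h_i^l)^2\le\eta^2+2\,(2\eta+2\eta/\tau^2)\le9\tau^2 .
\end{equation}

\emph{The error.} Let
\[
Z_l=\sum_i\Big(\sum_{l'\le l}\xi_i^{l'}+t_la_i(1+h_i^l)-a_i\Big)g_i .
\]
Then $Z_0=\sum_ia_ih_i^0g_i$, $Z_T=\sum_i(k_i-a_i)g_i$, and
\[
Z_l-Z_{l-1}=\sum_j(\xi_j^l-p_j)(g_j-v_j),\qquad v_j=\sum_ia_i(1-|h_i|)K_{ij}g_i .
\]
Thus $Z_l$ is a martingale, and $T\,\E\|Z_l-Z_{l-1}\|^2\le\E\sum_ja_j(1+h_j)\|g_j-v_j\|^2$.

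We expand the square. Since $\E h=h^0$, the term with $\|g_j\|^2$ is $S_0=\sum_ja_j(1+h_j^0)\|g_j\|^2$. It is the only term if $t_l<\tau$. For $t_l\ge\tau$, the Cauchy--Schwarz inequality with \eqref{eq:schur} and \eqref{eq:hsmall} gives
\[
\E\sum_ja_j(1+h_j)\langle g_j,v_j\rangle=[1-|h|,1+h]_K\ge\Phi(K)-7\tau\Theta\ge t_l\Theta_1+\Theta_2-8\tau\Theta .
\]
For the last term split $v_j$ into the nonrandom part from $K_2$, the nonrandom part from $K_1$, and the part containing $|h_i|$. Use $\E(1+h_j)\le1+\eta\le(1-\tau)^{-2}$ for the first two parts and $1+h_j\le2$ for the third. By Minkowski's inequality and \eqref{eq:square} to \eqref{eq:hsmall},
\[
\E\sum_ja_j(1+h_j)\|v_j\|^2\le\Big(\sqrt{\Theta_2}+\sqrt{\eta\Theta_1}+\sqrt{18\tau^2\Theta}\Big)^2\le\Theta_2+9\tau\Theta .
\]
Hence $T\,\E\|Z_l-Z_{l-1}\|^2\le S_0-2t_l\Theta_1-\Theta_2+25\tau\Theta$ for $t_l\ge\tau$.

Finally $\|Z_0\|^2+S_0=1-\Delta(\eta)$ and $1-\varepsilon\le\E\|Z_T\|^2$. Summing over $l$ and letting $T\to\infty$ yields
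\[
1-\varepsilon\le1-\Delta(\eta)-(1-\tau^2)\Theta_1-(1-\tau)\Theta_2+25\tau\Theta .\qedhere
\]
\end{proof}

\subsection{Configurations of small deficit}

Call a family $(f_i)$ \emph{$\vartheta$-spread} if $a_if_i=t_i\phi_i$ with $t_i\ge0$, $\sum_it_i^2\le\vartheta$ and $\sum_i\langle\phi_i,z\rangle^2\le\|z\|^2$ for all $z$. For every linear map $S$, with Hilbert--Schmidt norm $\|S\|_\HS$, we then have
\begin{equation}\label{eq:spread}
\sum_i\|S\phi_i\|^2\le\|S\|_\HS^2,\qquad\sum_ia_i\|Sf_i\|\le\sqrt\vartheta\,\|S\|_\HS .
\end{equation}

\begin{proposition}\label{prop:structure}
For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. Every configuration of energy one and deficit $\varepsilon$ has a vector $U$, a number $\vartheta\ge0$ and two decompositions $g_i=f_i+b_i=\tilde f_i+\tilde b_i$ such that
\begin{enumerate}
\item[(a)] $\sum_ia_i\big|\|g_i\|^2-2\langle g_i,U\rangle\big|\le C_\zeta\varepsilon$;
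\item[(b)] $(f_i)$ is $\vartheta$-spread and $\sum_ia_i\|b_i\|^2\le C_\zeta\varepsilon$;
\item[(c)] $(\tilde f_i)$ is $C_\zeta\varepsilon$-spread;
\item[(d)] $\vartheta+\beta+\mu\le(1+\zeta)\varepsilon$, where $\beta=\sum_ia_i\|\tilde b_i\|^2$ and $\mu=\|U\|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\tau\le\frac1{100}$ with $(1-26\tau)^{-1}\le1+\zeta$, and put $\eta=\tau^4$ and $C_\zeta=2/\eta$. By Lemma~\ref{lem:seq},
\[
\Delta(\eta)+\Theta(1,\eta)+\Theta(\eta,1)\le(1+\zeta)\varepsilon .
\]
Since $-\|z\|^2=\min_U(\|U\|^2-2\langle z,U\rangle)$, the minimax theorem gives
\[
\Delta(\eta)=\min_U\Big\{\|U\|^2+\eta\sum_ia_i\big|\|g_i\|^2-2\langle g_i,U\rangle\big|\Big\}.
\]
A minimizer satisfies (a) and $\mu\le\Delta(\eta)$.

Let $H$ be the linear map with $H\be_i=\sqrt{a_i}\,g_i$. Then $\Theta(s,t)$ is the maximum of $\tr(H^\top HX)$ over $0\preceq X\preceq tI$ with $X_{ii}\le sa_i$. This program is strictly feasible. By semidefinite duality there are $\lambda_i\ge0$ and $E\succeq0$ with
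\[
H^\top H\preceq\diag(\lambda)+E,\qquad s\sum_ia_i\lambda_i+t\,\tr E=\Theta(s,t).
\]
The map $(\diag(\lambda)^{1/2}z,E^{1/2}z)\mapsto Hz$ is therefore a well-defined contraction. Extending it by zero on the orthogonal complement of its domain gives $H=Y_1\diag(\lambda)^{1/2}+Y_2E^{1/2}$ with contractions $Y_1,Y_2$. So
\[
g_i=\sqrt{\lambda_i/a_i}\;Y_1\be_i+a_i^{-1/2}\,Y_2E^{1/2}\be_i .
\]
The first summands are $(\sum_ia_i\lambda_i)$-spread, with $\phi_i=Y_1\be_i$. The second summands have energy at most $\tr E$. The choice $(s,t)=(1,\eta)$ gives (b) with $\vartheta\le\Theta(1,\eta)$. The choice $(s,t)=(\eta,1)$ gives (c) with $\beta\le\Theta(\eta,1)$. Part (d) follows.
\end{proof}

\section{The converse in Theorem~\ref{thm:main}}\label{app:converse}

Fix $\zeta\in(0,1)$. Consider a sequence of rank-one configurations in $\R^{d\times p}$, with $d\ge p$ allowed to vary, of energy one and deficit $\varepsilon\to0$. Apply Proposition~\ref{prop:structure} to each of them. Its parts (a) and (d) show that $\varepsilon>0$.

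Write $g_i=\gamma_ix_iy_i^\top$ with unit vectors $x_i,y_i$ and $\gamma_i>0$. Draw a random index $i$ with probabilities $e_i=a_i\gamma_i^2$ and omit it from the notation. We write $X=O_P(Y)$ if $X/Y$ is bounded in probability along the sequence, and $X=o_P(Y)$ if $X/Y\to0$ in probability. Markov's inequality, the proposition and \eqref{eq:spread} give
\begin{equation}\label{eq:basic}
2\langle g,U\rangle=(1+o_P(1))\gamma^2,\quad\ \|b\|,\|\tilde b\|=O_P(\gamma\sqrt\varepsilon),\quad\ \|Sf\|,\|S\tilde f\|=O_P(\gamma^2\sqrt\varepsilon\,s)
\end{equation}
for nonrandom linear maps $S$ with $\|S\|_\HS\le s$. In particular $\|f\|=(1+o_P(1))\gamma$.

The identity map and the maps $X\mapsto V^\top X$ and $X\mapsto XV^\top$ have Hilbert--Schmidt norms $\sqrt{dp}$, $\sqrt p\,\|V\|$ and $\sqrt d\,\|V\|$. So for nonrandom $V\in\R^{d\times p}$ with $\|V\|^2\le2\varepsilon$, such as $V=U$,
\begin{equation}\label{eq:sides}
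1=O_P(\gamma\sqrt{\varepsilon dp}),\qquad\|V^\top\tilde f\|=O_P(\gamma^2\varepsilon\sqrt p),\qquad\|fV^\top\|,\|\tilde fV^\top\|=O_P(\gamma^2\varepsilon\sqrt d).
\end{equation}

\subsection{Parts (i) and (ii)}

Since $gy=\gamma x$ and $g^\top x=\gamma y$,
\[
\gamma\langle g,U\rangle=(gy)^\top U(g^\top x)=\gamma\,(\tilde fy)^\top Uy+(\tilde by)^\top Uf^\top x+(\tilde by)^\top Ub^\top x .
\]
The three terms are at most $\gamma\|U^\top\tilde f\|$, $\|\tilde b\|\|fU^\top\|$ and $\|\tilde b\|\|U\|\|b\|$. By \eqref{eq:basic} and \eqref{eq:sides},
\begin{equation}\label{eq:three}
(1+o_P(1))\gamma^3\le2\|\tilde b\|\,\|fU^\top\|+O_P\big(\gamma^3(\varepsilon\sqrt p+\varepsilon^2\sqrt{dp})\big),
\end{equation}
and the first term on the right is $O_P(\gamma^3\varepsilon^{3/2}\sqrt d)$.

If the lower bound in (i) failed, there would be a sequence with $\varepsilon=o(\min\{d^{-1/3},(dp)^{-1/4}\})$. Since $\sqrt p\le(dp)^{1/4}$, the right side of \eqref{eq:three} would be $o_P(\gamma^3)$, a contradiction. This proves (i). From now on choose the configurations with $\varepsilon\sim1-\Gamma_{d,p}$, so that $\varepsilon=O(\min\{d^{-1/3},(dp)^{-1/4}\})$.

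If $p=o(d^{1/3})$, the last term of \eqref{eq:three} is $o_P(\gamma^3)$. Hence, on a set of indices of probability $1-o(1)$,
\[
(1-o(1))\gamma_i^2\le(2\|f_iU^\top\|)^{2/3}\,(\|\tilde b_i\|^2)^{1/3}.
\]
Multiply by $a_i$ and sum. H\"older's inequality, \eqref{eq:spread} and the inequality of the means give
\[
1-o(1)\le(2\sqrt{\vartheta d\mu})^{2/3}\beta^{1/3}=(4d\,\vartheta\beta\mu)^{1/3}\le\tfrac13(4d)^{1/3}(1+\zeta)\varepsilon .
\]
Since $\zeta$ is arbitrary, this proves (ii).

\subsection{Parts (iii) and (iv)}

In both parts $p/d^{1/3}\to\infty$. Under this assumption we show that
\begin{equation}\label{eq:formula}
1-\Gamma_{d,p}\ge(1-o(1))\,F,\qquad F=\min_{z\ge0}\Big\{z+\frac2{\sqrt{p(2+dz^2)}}\Big\}.
\end{equation}
Here $\varepsilon^2\sqrt{dp}=O(1)$ and $\varepsilon^{3/2}\sqrt d\to0$. We also have
\begin{equation}\label{eq:gamma}
\varepsilon^{3/2}=O_P(\gamma),\qquad\gamma=O_P(\varepsilon).
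\end{equation}
The first relation follows from \eqref{eq:sides}. The second follows from \eqref{eq:basic}, because $\langle f,U\rangle=O_P(\gamma^2\varepsilon)$ and $\langle b,U\rangle=O_P(\gamma\varepsilon)$.

Let $\ell=\lceil\varepsilon^{-5/4}\rceil$. Split a singular value decomposition as $U=U_1+U_2$, where $U_1$ contains the $\min\{\ell,p\}$ largest singular values. Then $\|U_1\|^2+\|U_2\|^2=\mu$, and the singular values of $U_2$ are at most $\sqrt{\mu/\ell}=O(\varepsilon^{9/8})$.

\emph{The large singular values.} Put $\theta=x^\top\tilde by=o_P(\gamma)$ and $c=\tilde b-\theta xy^\top$. Then $\|c\|\le\|\tilde b\|$, $x^\top cy=0$ and $\tilde f+c=(\gamma-\theta)xy^\top$, so that
\begin{equation}\label{eq:four}
(\gamma-\theta)^2\,x^\top U_1y=(\tilde fy+cy)^\top U_1(\tilde f^\top x+c^\top x).
\end{equation}
By \eqref{eq:sides} the two mixed terms are $O_P(\gamma^3\varepsilon^{3/2}\sqrt d)=o_P(\gamma^3)$. In orthonormal bases that begin with $x$ and $y$, the vectors $cy$ and $c^\top x$ are the first column and row of $c$, and their common entry is zero. Hence
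\[
(cy)^\top U_1(c^\top x)\le\tfrac12\|U_1\|\big(\|cy\|^2+\|c^\top x\|^2\big)\le\tfrac12\|U_1\|\,\|\tilde b\|^2 .
\]
It remains to bound $W=(\tilde fy)^\top U_1(\tilde f^\top x)$. Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $U_1$. The map $X\mapsto PXQ$ has Hilbert--Schmidt norm at most $\ell$, so by \eqref{eq:basic} and \eqref{eq:gamma},
\[
\gamma\|Px\|\|Qy\|=\|PgQ\|=O_P(\gamma^2\sqrt\varepsilon\,\ell+\gamma\sqrt\varepsilon)=o_P(\gamma).
\]
Using $U_1=U_1Q=PU_1$ and $\tilde f=g-\tilde b$, we obtain two bounds:
\[
|W|\le\|U_1^\top\tilde f\|\,(\gamma\|Qy\|+\|\tilde b\|),\qquad|W|\le\|\tilde fU_1^\top\|\,(\gamma\|Px\|+\|\tilde b\|).
\]
Their product is $O_P(\gamma^4\varepsilon^2\sqrt{dp})\,o_P(\gamma^2)$, so $W=o_P(\gamma^3)$. With $z_i=\|\tilde b_i\|^2/\gamma_i^2$, equation \eqref{eq:four} now gives
\begin{equation}\label{eq:U1}
2\langle g,U_1\rangle\le(1+o_P(1))\,z\,\|U_1\|\,\|f\|+o_P(\gamma^2).
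\end{equation}

\emph{The small singular values.} Choose orthonormal bases in which $U_2$ is diagonal with entries $\sigma_1,\dots,\sigma_p\ge0$. Define $S:\R^{d\times p}\to\R^{p\times p}$ by $(SX)_{jl}=\sqrt{\sigma_j\sigma_l}\,(X_{jl}+X_{lj})/2$. The operator norm of $S$ is $O(\varepsilon^{9/8})$, and
\[
\|S\|_\HS^2=\tfrac12\Big(\sum_j\sigma_j\Big)^2+\tfrac12\sum_j\sigma_j^2\le\frac{p+1}2\,\|U_2\|^2 .
\]
Because $g$ has rank one, $g_{jj}g_{ll}=g_{jl}g_{lj}\le(g_{jl}+g_{lj})^2/4$. Therefore $\langle g,U_2\rangle^2\le\|Sg\|^2$. Moreover $\|Sb\|=O_P(\gamma\varepsilon^{13/8})=o_P(\gamma^2)$ by \eqref{eq:gamma}. Thus
\begin{equation}\label{eq:U2}
2\langle g,U_2\rangle\le2\|Sf\|+o_P(\gamma^2).
\end{equation}

\emph{Summation.} Write $a_if_i=t_i\phi_i$ as in the definition of a spread family, and put
\[
\mu_i=\frac{\|U_1\|^2\|\phi_i\|^2}{dp}+\frac{2\|S\phi_i\|^2}{p+1}.
\]
Then $\sum_i\mu_i\le\mu$ by \eqref{eq:spread}. Add \eqref{eq:U1} and \eqref{eq:U2}, use \eqref{eq:basic}, and multiply by $a_i$. On a set of indices of probability $1-o(1)$ we get
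\[
(1-o(1))\,e_i\le t_i\big(z_i\|U_1\|\|\phi_i\|+2\|S\phi_i\|\big)\le t_i\sqrt{\mu_i}\,\sqrt{dpz_i^2+2(p+1)} .
\]
Since $t_i^2+\mu_i\ge2t_i\sqrt{\mu_i}$ and $p\to\infty$, these indices satisfy $t_i^2+\mu_i+e_iz_i\ge(1-o(1))e_iF$. As $\sum_ie_iz_i=\beta$, summing gives $(1+\zeta)\varepsilon\ge\vartheta+\mu+\beta\ge(1-o(1))F$. This proves \eqref{eq:formula}.

\emph{Evaluation.} With $\varrho=\sqrt{p/d}$ and $z=v\sqrt{2/d}$,
\[
F=\sqrt{2/p}\ \min_{v\ge0}\big\{\varrho v+(1+v^2)^{-1/2}\big\}.
\]
The expression in braces is at least $\varrho v+1/(1+v)\ge2\sqrt\varrho-\varrho$. For $p=o(d)$ this gives $F\ge(1-o(1))(64/(dp))^{1/4}$, which proves (iii). For (iv) let $v>0$ and $u=(1+v^2)^{-1/2}$. Then
\[
\Big(\frac{1-u}v\Big)^2=\frac{u^2(1-u)}{1+u}\le\Big(\frac{\sqrt5-1}2\Big)^5<\frac1{11},
\]
the maximum being attained where $u^2+u=1$. If $d\le11p$, it follows that $\varrho v+u\ge1$, so $F=\sqrt{2/p}$. This proves (iv). \qed

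\section{Proofs for one label}\label{app:one}

\subsection{From plays to datasets}

\begin{lemma}\label{lem:transfer}
Let $g_1,\dots,g_M\in\R^d$ be a configuration with a common rate $a\le1$.
\begin{enumerate}
\item[(i)] If every play with $k_i\le R$ and $f_j\le R/a$ costs at least $cC$, then $\underline\alpha^{[R]}_{d,\kappa}\ge c$ for all $\kappa\ge1$.
\item[(ii)] Let $a$ and the squares of all entries of the $g_i$ be rational, and let some coordinate be positive in all $g_i$. If $\|r\|^2\ge cC$ and every play with $k\ne0$ costs at least $cC$, then $\underline\alpha^{(1)}_{d,1}\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts the $i$th rare row has the feature $\xi_i=\sqrt{d\kappa}\,g_i/\|g_i\|$ and the label $\sqrt{n/(d\kappa)}\,\|g_i\|$. All other labels are zero.

(i) Include each rare row once, together with $d-1$ rows that complete $\xi_i$ to an orthogonal basis of vectors of equal length. Add $T=\lceil n/(ad)\rceil$ copies of each feature $\sqrt d\,\be_j$. Then $N=d(T+M)\ge n$, $n/N\to a$, and $\Sigma=\sigma I$ with $\sigma=(T+M\kappa)/(T+M)$. Since $\sigma\ge1$, the normalized leverage is at most $\kappa$. Since $\sigma\to1$, the full fit satisfies $\sqrt n\,w^*\to r$, and $L^*\to C/(d\kappa)$.

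Take admissible selections with bounded $n\rho$ along some sequence of budgets. Let $k_i$ be the rare counts, $c_j\le RT$ the number of selected features $\sqrt d\,\be_j$ from the $T$ copies, and $w_n$ the fit multiplied by $\sqrt n$. Then $w_n$ is bounded. Only $O(1)$ other rows are selected, so the normal equations read
\[
\big(\diag(dc_j/n)+O(1/n)\big)\,w_n=\sum_ik_ig_i ,
\]
whether or not the selected design is singular. Along a subsequence $k$ is constant, and $(dc_j/n)_j$ and $w_n$ converge. The limit is a play with $k_i\le R$ and $f_j\le R/a$, and $n\rho\to d\kappa\|w-r\|^2/C\ge c\,d\kappa$.

(ii) Let $\kappa=1$, give each rare row the mass $a/n$, and put $F=I-\frac an\sum_i\xi_i\xi_i^\top$, which is positive definite for large $n$. Add the features $x_j=\sqrt{d/F_{jj}}\,F^{1/2}\be_j$ with masses $F_{jj}/d$. The masses are rational and sum to one, so they define a dataset. It has $\Sigma=I$, and every feature has squared norm $d$. Moreover $x_j\to\sqrt d\,\be_j$, $\sqrt n\,w^*=r$ and $L^*\to C/d$.

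A selection without rare rows has fit zero, so $n\rho\to d\|r\|^2/C\ge cd$. For other selections with bounded $n\rho$, the normal equations bound $\sum_ik_ig_i$, and the positive coordinate bounds $k$. A subsequence converges to a play with $k\ne0$, and we conclude as in (i).
\end{proof}

In (i) the zero labels can be replaced by distinct numbers of size at most $1/n$ without changing any limit. The lower bound of Theorem~\ref{thm:rep} therefore also holds for datasets with pairwise distinct rows.

\subsection{The construction}

Fix $R$, weights $\pi_1=1$ and $\pi_2,\dots,\pi_R>0$, and an integer $v\ge100R$. Put
\[
a=1/v,\qquad M=v^4,\qquad A=aM=v^3,\qquad s=R/v\le\tfrac1{100}.
\]
There are $h\ge(1-s)d$ heavy coordinates $z$, and $MR$ poison coordinates $(l,j)$ with $l\le M$ and $j\le R$. The entries are
\[
g_{i,z}=\frac{\sqrt{v^5/h}}A,\qquad g_{i,(l,j)}=\sqrt{\pi_j}\,\Big(\frac{j(1-3s)}A-\one_{i=l}\Big).
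\]
For a play put $u=\sum_ik_ig_i$ and $\lambda=\sum_ik_i/A$. Then $r_z^2=v^5/h$, $u_z=\lambda r_z$, and
\begin{equation}\label{eq:poison}
u_{(l,j)}=\sqrt{\pi_j}\,\big(j(1-3s)\lambda-k_l\big),\qquad r_{(l,j)}=\sqrt{\pi_j}\,\big(j(1-3s)-a\big)\ge(1-4s)\,j\sqrt{\pi_j}.
\end{equation}
The energy of these coordinates is at most
\begin{equation}\label{eq:energy}
\frac Av+A\sum_j\pi_j\Big(1+\frac{j^2}{v^2}\Big)\le(1+2s)A\sum_j\pi_j .
\end{equation}

Let $\delta_z=w_z/r_z-1$, and let a bar denote an average over the heavy coordinates. Their cost is $v^5\,\overline{\delta^2}$, and \eqref{eq:play} reads
\begin{equation}\label{eq:heavy}
f_z(1+\delta_z)=\lambda .
\end{equation}
Every play of cost at most $4A$ satisfies
\begin{equation}\label{eq:cap}
(1-3s)\lambda<1 .
\end{equation}
Indeed, $\bar\delta\le2/v\le2s$ and $\bar f\le1/(1-s)$. For $\lambda>0$, Jensen's inequality gives $1+2s\ge\lambda/\bar f\ge(1-s)\lambda$, and $(1+2s)(1-3s)<1-s$.

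A coordinate with positive target and $u<0$ has $w<0$, so it costs at least its squared target. By \eqref{eq:poison} and \eqref{eq:cap}, this happens in every coordinate $(l,j)$ with $j\le k_l$.

\subsection{Proof of Theorem~\ref{thm:rep}}

\emph{Lower bound.} Take $\pi_j=j^{-2}$, $v=\lfloor d^{1/5}\rfloor$ and $h=d-MR$. This is allowed because $MR=sv^5\le sd$. Consider a play with $k_i\le R$, $f_j\le Rv$ and cost at most $A$. Exactly $\lambda A$ pairs $(l,j)$ have $j\le k_l$, so the cost is at least $(1-4s)^2\lambda A$. We show that $\lambda\ge1-13s$.

Every poison coordinate has $u<1$ and $r\ge0.96$. If $w\ge r/2$ there, its density is less than $3$. Otherwise it costs more than $\frac15$, which can happen at most $5A$ times. The densities of the poison coordinates therefore sum to at most $3MR+5ARv=8MR\le8sd$. Hence $\bar f\ge1-8s$.

By \eqref{eq:heavy}, $|f_z-\lambda|=f_z|\delta_z|$. This is at most $2\lambda|\delta_z|$ if $|\delta_z|\le\frac12$, and at most $2Rv\,\delta_z^2$ otherwise. Since $\overline{\delta^2}\le v^{-2}$, we get $\bar f-\lambda\le2\lambda/v+2s\le5s$. Thus $\lambda\ge1-13s$.

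Every admissible play consequently costs at least $(1-21s)A$. By \eqref{eq:energy} this is at least $(1-23s)C/\sum_jj^{-2}$. Since $s\le1.01\,R\,d^{-1/5}$, Lemma~\ref{lem:transfer}(i) gives the lower bound.

\emph{Upper bound.} The excess ratio of a selection with nonsingular design is invariant under linear changes of the features, so assume $\Sigma=I$. Draw a uniformly random subset of size $n$. Let $G=\sum x_ix_i^\top$ and $b=\sum x_i(y_i-\langle w^*,x_i\rangle)$, summed over the subset. Sampling without replacement has no larger variance than sampling with replacement, so
\[
\E\|G-nI\|^2\le n(d\kappa)^2,\qquad\E\|b\|^2\le n\,d\kappa\,L^* .
\]
Condition on the event $\|G-nI\|\le n^{3/4}$. It depends only on the features and has probability at least $1-(d\kappa)^2/\sqrt n$. On it, $\rho=\|G^{-1}b\|^2/L^*$. The conditional mean of $\rho$ is therefore at most $(1+o(1))\,d\kappa/n$, uniformly over the datasets. \qed

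\subsection{Proof of Proposition~\ref{prop:further}}

(i) Use the construction with $R=4$, $\pi=(1,\,0.14,\,0.03,\,0.03)$, $d=v^5$ and $h=d-4M$, and let $v\to\infty$. Consider a play with densities in $[\frac12,5]$ and cost at most $A$. Then $\bar f=1+O(s)$, and $|\bar f-\lambda|\le5/v$ by \eqref{eq:heavy}. So $\lambda=1+O(s)$.

By \eqref{eq:poison}, the error in the coordinate $(l,j)$ is $\sqrt{\pi_j}\,\big((j-k_l)/f_{(l,j)}-j+O(s)\big)$. Put
\[
\psi_j(k)=\min_{1/2\le f\le5}\Big(\frac{j-k}f-j\Big)^2=\begin{cases}(k+4j)^2/25,&k\ge j,\\ \max\{2k-j,0\}^2,&0\le k<j.\end{cases}
\]
We claim that $\sum_j\pi_j\psi_j(k)\ge k$ for every integer $k\ge1$. For $k=1,2,3$ the sums are $1$, $2.03$ and $3.0276$. For $k\ge4$ the sum is $k+(1.2k^2-13.08k+36.96)/25$, and the quadratic has negative discriminant.

By the triangle inequality, the four coordinates of row $l$ cost at least $(1-O(s))k_l$. The total cost is thus at least $(1-O(s))A$, while $C\le\frac65(1+2s)A$ by \eqref{eq:energy}.

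(ii) Use the construction with $R=1$; here $o(1)$ refers to $v\to\infty$. Let $\sigma=\lceil\sqrt e\,v\rceil$. For each set $S$ of $\sigma$ rare rows add a cover coordinate
\[
g_{i,S}=\omega\,(\one_{i\in S}-a/A),\qquad\text{where }\ \omega^2\binom M\sigma=\frac A{a\sigma}.
\]
For every $d\ge v\big(M+\binom M\sigma\big)$, let all remaining coordinates be heavy. The covers have targets $\omega a(\sigma-1)$, total squared target $(\sqrt e+o(1))A$ and energy $(1+o(1))A$. Hence $C\le(2+o(1))A\le\|r\|^2$ for large $v$.

Consider a play of cost at most $4A$ in which $k\ne0$ has $yA$ nonzero entries. By \eqref{eq:cap}, $y\le2$, and the poisons cost at least $(y-o(1))A$. A cover that misses the support of $k$ has $u_S=-\omega a\lambda<0$. The fraction of such covers is
\[
\prod_{l=0}^{\sigma-1}\Big(1-\frac{yA}{M-l}\Big)=e^{-\sqrt e\,y}+o(1),
\]
uniformly in $y\le2$. The cost is therefore at least $(y+\sqrt e\,e^{-\sqrt e\,y}-o(1))A\ge(2e^{-1/2}-o(1))A$. All squared entries are rational, so Lemma~\ref{lem:transfer}(ii) applies. \qed

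\begin{thebibliography}{99}
\bibitem[Alweiss et al.(2021)]{als} R.~Alweiss, Y.~P. Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem[Bondesson and Thorburn(2008)]{bondesson} L.~Bondesson and D.~Thorburn. A list sequential sampling method suitable for real-time sampling. \emph{Scandinavian Journal of Statistics} 35, 2008.
\bibitem[Borodow(2026)]{borodow} E.~Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
\bibitem[Calderbank et al.(1997)]{ccks} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor and J.~J. Seidel. $\Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proceedings of the London Mathematical Society} 75:436--480, 1997.
\bibitem[de Caen(2000)]{decaen} D.~de Caen. Large equiangular sets of lines in Euclidean space. \emph{Electronic Journal of Combinatorics} 7:R55, 2000.
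\bibitem[Deville and Till\'e(2004)]{deville} J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 2004.
\bibitem[Hanneke et al.(2025)]{hanneke} S.~Hanneke, S.~Moran, A.~Shlimovich and A.~Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.
\bibitem[Harshaw et al.(2024)]{harshaw} C.~Harshaw, F.~S\"avje, D.~A. Spielman and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association} 119, 2024.
\bibitem[Mishra(2026)]{mishra} Mishra. Work on data selection for the mean, 2026. Cited as reported in Section~2 of Borodow (2026).
\bibitem[Qin(2026)]{qin} Qin. Work on data selection for the mean, 2026. Cited as reported in Section~2 of Borodow (2026).
\end{thebibliography}

\end{document}
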